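\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Best}{\mathrm{Best}}
\newcommand{\ramp}{\mathrm{ramp}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal conformal factuality via convex conditional boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal factuality methods delete low-scoring claims from the response of a
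large language model so that the remainder is correct with a prescribed
probability. We determine how much of the response can be kept, and which score
keeps it. For every data distribution, there is one claim score with which the
conditional conformal filter of Cherian et al.\ (2024) retains at least as much
as any other method that is valid under exchangeability. This optimality is
exact, allows arbitrary dependence between claims, and holds simultaneously over
all sample sizes, level functions and finite-dimensional conditional guarantees.
The optimal score minimizes a convex loss, and an excess risk of $\Delta$ costs
only $O(\sqrt{\Delta})$ in retention. For group-conditional guarantees, we also
give a boosting algorithm that needs no modeling assumptions: with polynomially
many calls to an ordinary binary classifier, it nearly matches the best valid
filter in any VC class. These phenomena are special to guarantees that allow no
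false claims. If even one is tolerated, there are distributions on which every
score loses a logarithmic factor at some level, and the optimal retention is
NP-hard to approximate.
\end{abstract}

\section{Introduction}

A long answer from a large language model (LLM) often contains a few false
statements among many true ones. Mohri and Hashimoto \cite{mohri} proposed to
split such an answer into claims, score each claim, and keep those whose score
clears a conformally calibrated cutoff. Cherian, Gibbs and Cand\`es
\cite{cherian} strengthened the resulting guarantee in two ways. Their filter is
valid conditionally on features of the prompt, and its stated probability of
correctness can change from one prompt to the next.

Validity holds for any score, but a poor score removes most of the answer. For
this reason, \cite{cherian} introduces conditional boosting, which tunes the
score by differentiating a smoothed count of retained claims through the
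calibration step. This improves retention in experiments. However, the objective
is non-convex, it is tied to one level and one conditional guarantee, and no
bound on its distance from the optimum is given.

Two more basic questions are also open. The first is whether thresholding a
score is the right design. The guarantee concerns the event that \emph{all}
retained claims are true, and claims are dependent: a biography of the wrong
person is wrong in many places at once. A method that searches over all subsets
of claims, separately for each guarantee, might do much better. The second is
what the score should estimate. The natural candidate is the probability that
the claim is true. We will see that even exact knowledge of these probabilities
can be no better than knowing nothing.

\subsection{Summary of contributions}\label{sec:summary}

Let $N$ be the set of false claims in a response, let $u_j$ be the value of
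retaining claim $j$, and let $s_j>0$ be its score. Our positive results all come
from the loss
\begin{equation}\label{eq:loss}
L(s)=\max_{j\in N}s_j-\sum_j u_j\log s_j .
\end{equation}
Its first term is the conformity score used in \cite{mohri,cherian}. The loss is
convex in $s$ and in $\log s$, and it involves neither the level nor the
conditional guarantee.

Our first result concerns the minimizer $s^*$ of the expected loss, which we
call the \textbf{equilibrium score}. Theorem~\ref{thm:opt} shows that
\begin{equation}\label{eq:preview}
\text{retention of the conformal filter with score }s^*
\;=\;\max_{\text{valid methods}}\text{retention}.
\end{equation}
The competing methods may know the data distribution, may be tailored to the
guarantee, and may return arbitrary subsets of claims. There is no error term,
and the same $s^*$ works for every calibration set size, level function and
conditional guarantee. In particular, the level can be chosen after the score
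has been fixed, as the level-adaptive method of \cite{cherian} requires.

Our second result, Theorem~\ref{thm:transfer}, shows that \eqref{eq:preview} is
stable. A score with excess risk $\Delta$, randomized slightly, is within
$O(\sqrt\Delta)$ of optimal for all guarantees at once. In a well-specified
$p$-parameter model, one convex program fit to $m$ responses gives a gap of
order $\sqrt{p/m}$ up to a logarithmic factor, and no method has a better
worst-case rate.

Our third result removes the need for a good model. \textbf{Convex conditional
boosting} (Theorem~\ref{thm:boost}) repeatedly fits a binary classifier to
reweighted claims. For group-conditional guarantees, it nearly matches every
valid filter built from the base class, at all levels bounded away from zero.
With a suitable base class, these competitors include the global optimum of the
non-convex problem posed in \cite{cherian}.

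Section~\ref{sec:background} sets up the problem and discusses earlier work.
Section~\ref{sec:methods} states the three results above.
Section~\ref{sec:examples} gives lower bounds, including the failure of the
theory when false claims are tolerated. All proofs are in the appendices.

\section{Background and related work}\label{sec:background}

\subsection{Conformal factuality with conditional guarantees}

A data point is a pair $Z=(X,N)$. Here $X$ is everything the filter can see
about a prompt and its response, including the number of claims $k(X)$, and
$N\subseteq\{1,\dots,k(X)\}$ is the set of false claims. Claim $j$ has value
$u_j=u_j(Z)\ge0$, with $\sum_ju_j\le1$. The choice $u_j=1/k(X)$ measures the
fraction of claims retained, while $u_j=\one\{j\notin N\}/k(X)$ gives credit
only for true claims. All maps are assumed measurable.

A \emph{target} is a triple $\cT=(n,\Phi,\alpha)$ consisting of a calibration
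set size, a bounded feature map $\Phi(x)\in\R^d$, and a level function
$\alpha(x)\in[0,1]$. A \emph{method} maps $Z_1,\dots,Z_n$, $X_{n+1}$ and an
independent seed to a set $\hat F$ of claims, and may also declare that it
waives its guarantee. We put $\Err=1$ if $\hat F\cap N_{n+1}\neq\emptyset$ or
the guarantee is waived, and $\Err=0$ otherwise. The method is \emph{valid} for
$\cT$ if, coordinatewise,
\begin{equation}\label{eq:valid}
\E\big[\Phi(X_{n+1})\,(\Err-\alpha(X_{n+1}))\big]\le0
\qquad\text{whenever $Z_1,\dots,Z_{n+1}$ are exchangeable.}
\end{equation}
Taking $\Phi=1$ gives the marginal guarantee of \cite{mohri}, and group
indicators give group-conditional validity. Taking $\Phi=(\Phi_0,-\Phi_0)$ gives
the guarantee of \cite{cherian}, which is an equality over the linear span of
$\Phi_0$. Waivers are needed only because an equality cannot otherwise hold when
every claim is true. If $\Phi\ge0$, they can be ignored.

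Fix a distribution $P$ for $Z$. The \emph{retention} of a method is
$\E\sum_{j\in\hat F}u_j(Z_{n+1})$ when the data are i.i.d.\ from $P$. We write
$\OPT(\cT)$ for the supremum of the retention over all methods valid for $\cT$.

We now recall the filter of \cite{cherian}, which builds on \cite{gibbs}. Ties
matter for us, so we specify how they are broken. Given claim scores
$s_j(x)\in[0,\infty]$, let $S=\max_{j\in N}s_j(X)$, with $\max\emptyset=0$, and
let $S_i$ be its value at $Z_i$. Define the non-empty polytope
\[
Q=\Big\{a\in[0,1]^{n+1}:\ \sum_{i=1}^{n+1}\Phi(X_i)\,(a_i-\alpha(X_i))\le0\Big\}.
\]
For an imputed test score $y\in[0,\infty]$, let $a(y)$ be the solution of least
Euclidean norm of\footnote{Infinite coefficients are replaced by a common finite
number, large enough that the set of solutions no longer changes. Such a number
exists because $Q$ has finitely many vertices.}
\begin{equation}\label{eq:lp}
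\max_{a\in Q}\ \sum_{i=1}^nS_ia_i+y\,a_{n+1}.
\end{equation}
Draw $U\sim\mathrm{Unif}(0,1)$ and let $A=\{y:a_{n+1}(y)\ge U\}$. The
\emph{conformal filter} returns $\hat F=\{j:s_j(X_{n+1})\in A\}$ and waives its
guarantee if $0\in A$. The set $A$ is an upper interval, so this is a threshold
rule, and it is valid for every score (Lemma~\ref{lem:basic}). With $S_{n+1}=y$
and finite scores, the dual of \eqref{eq:lp} is
\begin{equation}\label{eq:dual}
\min_{\beta\ge0}\ \sum_{i=1}^{n+1}\big[(S_i-g_i)_++\alpha(X_i)g_i\big],
\qquad g_i=\Phi(X_i)^\top\beta .
\end{equation}
Up to an additive constant, this is the pinball loss regression of
\cite{gibbs,cherian}.

For learned scores we add one step. Given $\sigma\in[0,1]$, we multiply all
scores in response $i$ by the same factor $e^{-\sigma V_i}$, where
$V_1,\dots,V_{n+1}$ are i.i.d.\ $\mathrm{Unif}(0,1)$. This \emph{jitter}
preserves validity. We denote the retention of the resulting filter by
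$\Ret_\sigma(s;\cT)$.

\subsection{Optimality and score learning}

For prediction sets, the optimal score is well understood. Thresholding the
conditional density is optimal in the population \cite{sadinle}, and Kiyani et
al.\ \cite{kiyani} treat conditional constraints by duality. Tibshirani, Barber
and Ramdas \cite{tibshirani} prove that the inverse conditional density is
exactly optimal at every sample size under marginal validity; see also Hoff
\cite{hoff}. Lemma~\ref{lem:basic}(b) adapts their Neyman--Pearson argument.
That argument alone does not settle filtering. A prediction set can accept or
reject each outcome separately, whereas keeping a claim commits a filter to an
error on every outcome in which that claim is false.

For claim filtering, Noh et al.\ \cite{noh} derive an oracle rule when labels
are conditionally independent, and bound the change in retention at a fixed
threshold under a margin condition. Gollapudi et al.\ \cite{gollapudi} study the
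analogous problem of choosing a small subgraph that contains a random route.
They obtain nested solutions from parametric minimum cuts and prove
constant-factor bicriteria guarantees. The combinatorial structure for a single,
known law of $N$ is classical. The map $F\mapsto\P(F\cap N\ne\emptyset)$ is
submodular, our score is a reparametrization of its lexicographically optimal
base \cite{fujishige}, and the expectation of \eqref{eq:loss} is the dual of an
Eisenberg--Gale market program \cite{eisenberg,cole}. Thus
Proposition~\ref{prop:blame} below is not new. Our contribution is its
consequences for distribution-free filtering and for learning.

Existing methods for training filters differentiate through calibration
\cite{cherian,hittesdorf}, following Stutz et al.\ \cite{stutz}. The closest
convex approach is that of Bach \cite{bach}, who uses the Lov\'asz extension to
construct a loss whose minimizer encodes optimal prediction sets for a
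submodular measure of size. Our algorithm is a form of gradient boosting
\cite{friedman}. It borrows the principle that calibration together with
multiaccuracy yields optimality for many objectives at once \cite{gopalan}.
Reductions from learning on bags to learning on instances appear in
\cite{sabato}.

\section{Methods}\label{sec:methods}

\subsection{The equilibrium score}

Fix $x$, and put $w_j=\E[u_j\mid X=x]$ and $q_j=\P(j\in N\mid X=x)$. We set
$s_j^*(x)=0$ for worthless claims ($w_j=0$) and $s^*_j(x)=\infty$ for valuable
claims that are never false ($w_j>0=q_j$). On the set $J$ of remaining claims,
$s^*(x)$ minimizes
\begin{equation}\label{eq:pointwise}
\E\Big[\max_{j\in N\cap J}s_j\ \Big|\ X=x\Big]-\sum_{j\in J}w_j\log s_j
\qquad\text{over }s\in(0,\infty)^J .
\end{equation}
Write $S^*=\max_{j\in N}s_j^*(X)$. The first-order conditions divide the blame
for each error among the highest-scoring false claims.

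\begin{proposition}\label{prop:blame}
Problem \eqref{eq:pointwise} has a unique minimizer. There are weights
$\pi_j=\pi_j(x,N)$ that form a probability vector on $\{j\in N:s_j^*=S^*\}$ when
$S^*>0$, vanish when $S^*=0$, and satisfy
\begin{equation}\label{eq:blame}
w_j=\E[S^*\pi_j\mid X=x]\qquad\text{for all }j\in J.
\end{equation}
\end{proposition}

Summing \eqref{eq:blame} over a set of claims $F$ gives
\begin{equation}\label{eq:price}
\sum_{j\in F\cap J}w_j\ \le\ \E\big[S^*\,\one\{F\cap N\neq\emptyset\}\mid X=x\big],
\end{equation}
with equality when $F$ is an upper level set of $s^*$. In other words, an error
on a given outcome can buy at most $S^*$ units of retention, and thresholding
$s^*$ collects the full amount. It remains to spend the permitted errors where
$S^*$ is largest, which is precisely what \eqref{eq:lp} does.

\begin{theorem}\label{thm:opt}
For every distribution $P$ and every target $\cT=(n,\Phi,\alpha)$,
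\[
\Ret_0(s^*;\cT)=\OPT(\cT).
\]
If $s^*$ is almost surely finite, then, with $g_i=\Phi(X_i)^\top\beta$,
\begin{equation}\label{eq:value}
\OPT(\cT)=\frac{1}{n+1}\E\max_{a\in Q}\sum_{i=1}^{n+1}S_i^*a_i
=\frac1{n+1}\E\min_{\beta\ge0}\sum_{i=1}^{n+1}\big[(S^*_i-g_i)_++\alpha(X_i)g_i\big].
\end{equation}
\end{theorem}

The quantile regression in \cite{gibbs,cherian} was introduced to obtain
validity. Equation \eqref{eq:value} shows that, on the scale of $s^*$, it is
also the dual of the problem of maximizing retention.

As an example, suppose the claims form blocks that are true or false together,
and that at most one block is false. Then each claim's score is the expected
value of its block divided by the probability that the block is false. A claim
can therefore earn a high score by sharing its risk with many others. The claims
``$Y\ne y$'' for a finite label $Y$, given equal values, form singleton blocks.
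In that case $s^*_y\propto1/\P(Y=y\mid X)$, and $\Phi=1$ recovers the
finite-label case of \cite{tibshirani}.

\subsection{Convex training}

Let $\mathcal S$ be the set of scores with values in $(0,\infty)$ for which
$\E S$ and $\E\sum_ju_j|\log s_j|$ are finite. Define the risk $R(s)=\E L(s)$
and the excess risk $\Delta(s)=R(s)-\inf_{\mathcal S}R\in[0,\infty]$.

\begin{theorem}\label{thm:transfer}
For every $P$, every $s\in\mathcal S$ and every $\sigma\in(0,1]$,
\[
\sup_{\cT}\ \big\{\OPT(\cT)-\Ret_\sigma(s;\cT)\big\}\ \le\ \frac{\Delta(s)}{\sigma}+5\sigma .
\]
\end{theorem}

The bound does not involve $n$, $d$, the level, the number of claims or any
margin condition. The proof turns a better filter into a better score. We raise
the log-scores of the claims kept by a competitor and lower those of the claims
kept by our own filter. If the competitor retains noticeably more, this update
reduces $R$.

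For a log-linear model, training is now a single convex program. Below, $C$
denotes a universal constant whose value may change between occurrences.

\begin{corollary}\label{cor:rate}
Let $s_{\theta,j}(x)=\exp(\theta^\top\psi(x,j))$ for $\theta$ in a compact
convex set $\Theta\subset\R^p$. Assume that $s^*$ and all $s_\theta$ take values
in $[e^{-B},B]$, where $B\ge1$. Let $\hat\theta$ minimize the average of
\eqref{eq:loss} over $m\ge2$ independent training responses, and set
\[
\epsilon_m=\inf_{\theta\in\Theta}\Delta(s_\theta)+\frac{Bp\log(Bm)}{m},
\qquad \sigma=\min\{1,\sqrt{\epsilon_m}\}.
\]
Then $\E\sup_{\cT}\{\OPT(\cT)-\Ret_\sigma(s_{\hat\theta};\cT)\}\le C\sqrt{\epsilon_m}$.
\end{corollary}

\subsection{Convex conditional boosting}

Theorem~\ref{thm:transfer} is uninformative when no available score has small
excess risk. We would then like to compete with the best filter that we can
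represent.

Suppose responses have at most $k\ge3$ claims. Let $\cH$ be a class of binary
claim classifiers $(x,j)\mapsto c_j(x)\in\{0,1\}$ that contains $0$ and has VC
dimension $v$. An \emph{$\cH$-method} is a method whose output, for each
calibration set and seed, is $\{j:c_j(X_{n+1})=1\}$ for some $c\in\cH$. Fix a
partition of the values of $X$ into $r$ cells, such as topics crossed with
levels. We consider targets for which $\Phi$ and $\alpha$ are constant on cells.
For these targets, the conformal filter based on any linear combination of $p$
base scores is an $\cH$-method, where $\cH$ consists of linear classifiers with
one threshold per cell.

Given $\epsilon\in(0,1/2]$ and $\alpha_0\in(0,1]$, set
\[
M=\frac{r}{\alpha_0\epsilon},\qquad \gamma=\frac{\log k}{\epsilon^2},\qquad
\eta=\frac{\epsilon}{6\gamma}.
\]
We work with log-scores $h=\log s$ and smooth the maximum in \eqref{eq:loss}.
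Define
\begin{equation}\label{eq:soft}
S_\gamma=\Big(\sum_{j\in N}e^{\gamma h_j}\Big)^{1/\gamma},\qquad
\pi_j=\frac{e^{\gamma h_j}\one\{j\in N\}}{\sum_{l\in N}e^{\gamma h_l}},\qquad
\rho_j=u_j-S_\gamma\pi_j ,
\end{equation}
with $S_\gamma=0$ and $\pi=0$ when $N=\emptyset$. The residual $\rho$ measures
the failure of \eqref{eq:blame}.

\begin{algorithm}[ht]
\caption{Convex conditional boosting}\label{alg:boost}
$h\leftarrow0$\;
\While{true}{
Draw $m_0$ fresh training responses and compute their residuals $\rho$\;
Maximize the sample mean of $\ip{\rho}{D}$ over directions
$D_j(x)=c_j(x)-\one\{h_j(x)\ge t(x)\}$, where $c\in\cH$ and
$t(x)\in[-\infty,\log M]$ is constant on cells\;
\lIf{the maximum is at most $2\epsilon$}{\Return $\hat s=e^h$}
$h\leftarrow h+\eta D$\;
}
\end{algorithm}

The maximization in Algorithm~\ref{alg:boost} splits into two parts. Finding $c$
is weighted binary classification, with labels $\mathrm{sign}(\rho_j)$ and
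weights $|\rho_j|$. Finding $t$ requires one sort per cell. The conformal
procedure is never run during training.

\begin{theorem}\label{thm:boost}
Let $P$ be arbitrary and $\delta\in(0,1)$. Set
$T=\lceil12(2+\log M)\epsilon^{-4}\log k\rceil$ and take
$m_0\ge CM^2\epsilon^{-2}(v+r+\log(T/\delta))$. With probability at least
$1-\delta$, Algorithm~\ref{alg:boost} stops after at most $T$ updates, and its
output has the following property. For every target $\cT=(n,\Phi,\alpha)$ with
$\Phi$ and $\alpha$ constant on cells and $\alpha\ge\alpha_0$, every
$\cH$-method valid for $\cT$ has retention at most
\[
\Ret_\epsilon(\hat s;\cT)+13\epsilon+\frac{r}{\alpha_0(n+1)} .
\]
\end{theorem}

Thus, learning a filter under a joint guarantee on all of its claims reduces to
classifying claims one at a time. The number of calls to the classifier is
logarithmic in $k$, and no model of the $2^k$ error patterns is fit.

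\section{Examples and lower bounds}\label{sec:examples}

Throughout this section, there are $k$ claims and $u_j=1/k$.

\subsection{Claim probabilities}

The trivial method that keeps the whole response with probability $\alpha$, and
otherwise keeps nothing, has retention $\alpha$. Perfect claim-level
probabilities may not improve on it.

\begin{proposition}\label{prop:marginal}
Fix a constant level $\alpha\in(0,1)$ and let $\Phi=1$. There are distributions
$P_k$ for which $\OPT\to1$ as $k,n\to\infty$, while every valid method that sees
the test response only through the probabilities
$(\P(j\in N\mid X))_{j\le k}$ has retention at most $\alpha+o(1)$.
\end{proposition}

\subsection{Sharpness of convex training}

The jitter in Theorem~\ref{thm:transfer} cannot be dropped. Suppose all claims
are false with probability $1/2$ and all are true otherwise, so that
$s^*\equiv2$. Take $\Phi=1$, $\alpha=1/4$ and $n\to\infty$. Then $\OPT\to1/2$ by
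\eqref{eq:value}. For any $\epsilon>0$, the score $(2+\epsilon,2,\dots,2)$ has
excess risk at most $\epsilon/2$. About half of its calibration scores equal
$2+\epsilon$, so $a_{n+1}(2)=0$ with probability tending to one. Without jitter,
its retention is therefore at most $1/k+o(1)$.

The rate in Corollary~\ref{cor:rate} is also optimal, up to the logarithm.

\begin{proposition}\label{prop:lower}
Let $2\le p\le m$, with $m$ larger than a universal constant, and let
$\cT=(m,1,1/16)$. There is a model as in Corollary~\ref{cor:rate}, with $B=4$,
such that every rule mapping $m$ training responses to a valid method has
expected retention at most $\OPT(\cT)-C^{-1}\sqrt{p/m}$ under some $P$ whose
equilibrium score lies in the model.
\end{proposition}

\subsection{Tolerating false claims}

The biography experiments of \cite{cherian} allow up to three false claims. This
changes the nature of the problem, even with no covariates and a known law of
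$N$. Fix an integer $\lambda\ge1$. Let $\Best(\alpha)$ be the largest value of
$\E|F|$ over random sets $F$, independent of $N$, with
$\P(|F\cap N|>\lambda)\le\alpha$. For a possibly random score $s$, let
$\Best_s(\alpha)$ be the corresponding supremum when $F$ must be an upper level
set of $s$ and $(s,F)$ is independent of $N$.

\begin{theorem}\label{thm:tolerance}
Fix $\lambda\ge1$.
\begin{enumerate}
\item[(a)] For each integer $K\ge1$, there is a law on
$k=(\lambda+1)(2^{K+1}-2)$ claims such that every random score has
$\Best_s(\alpha)\le(3/K)\Best(\alpha)$ at some level $\alpha>0$.
\item[(b)] For every law on $k$ claims, some random score has
$\Best_s(\alpha)\ge\Best(\alpha)/(2+2\log_2k)$ at all levels.
\item[(c)] For every $\epsilon>0$, it is NP-hard to approximate $\Best(\alpha)$
within a factor $k^{1-\epsilon}$, given $\alpha$ and a list of the outcomes of
$N$ with their probabilities.
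\end{enumerate}
\end{theorem}

Using one score for all levels therefore costs a factor $\Theta(\log k)$ in the
worst case when $\lambda\ge1$. By Theorem~\ref{thm:opt}, it costs nothing when
$\lambda=0$.

\section{Limitations}

We maximize expected retention under the guarantee of \cite{mohri,cherian},
which counts an empty response as correct. The optimal filter can exploit this.
If the claims are exchangeable and equally valuable, for example, then $s^*$ is
constant and the filter keeps everything or nothing. A guarantee conditional on
a non-empty response would need a different analysis.

Our competitors must be valid under exchangeability, as the conformal filters of
\cite{mohri,cherian} are. Theorem~\ref{thm:boost} assumes access to a classifier
that optimizes over $\cH$. Its sample size is polynomial in the number of cells,
which can be large when many groups overlap, and we do not claim that its
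exponents are sharp. Parts (a) and (c) of Theorem~\ref{thm:tolerance} use levels
that tend to zero with $k$. Finally, we report no experiments, so the size of
the gain on real LLM responses remains to be measured.

\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach. A convex loss function for set prediction with optimal
trade-offs between size and conditional coverage. arXiv:2512.19142, 2025.
\bibitem{cherian} J.~J. Cherian, I.~Gibbs, and E.~J. Cand\`es. Large language
model validity via enhanced conformal prediction methods. \emph{NeurIPS}, 2024.
\bibitem{cole} R.~Cole, N.~Devanur, V.~Gkatzelis, K.~Jain, T.~Mai, V.~Vazirani,
and S.~Yazdanbod. Convex program duality, Fisher markets, and Nash social
welfare. \emph{EC}, 2017.
\bibitem{eisenberg} E.~Eisenberg and D.~Gale. Consensus of subjective
probabilities: the pari-mutuel method. \emph{Ann.\ Math.\ Statist.}, 1959.
\bibitem{friedman} J.~H. Friedman. Greedy function approximation: a gradient
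boosting machine. \emph{Ann.\ Statist.}, 2001.
\bibitem{fujishige} S.~Fujishige. Lexicographically optimal base of a
polymatroid with respect to a weight vector. \emph{Math.\ Oper.\ Res.}, 1980.
\bibitem{gibbs} I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal
prediction with conditional guarantees. arXiv:2305.12616, 2023.
\bibitem{gollapudi} S.~Gollapudi, K.~Kollias, K.~Munagala, and
A.~Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.
\bibitem{gopalan} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss
minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.
\bibitem{hittesdorf} N.~Hittesdorf, M.~Salzetta, and L.~Cheng. Differentiable
conformal training for LLM reasoning factuality. arXiv:2604.20098, 2026.
\bibitem{hoff} P.~Hoff. Bayes-optimal prediction with frequentist coverage
control. \emph{Bernoulli}, 2023.
\bibitem{kiyani} S.~Kiyani, G.~Pappas, and H.~Hassani. Length optimization in
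conformal prediction. \emph{NeurIPS}, 2024.
\bibitem{mohri} C.~Mohri and T.~Hashimoto. Language models with conformal
factuality guarantees. \emph{ICML}, 2024.
\bibitem{noh} K.~Noh, S.~Lee, I.~Kim, and K.~Song. Multi-LLM adaptive conformal
inference for reliable LLM responses. arXiv:2602.01285, 2026.
\bibitem{sabato} S.~Sabato and N.~Tishby. Multi-instance learning with any
hypothesis class. \emph{JMLR}, 2012.
\bibitem{sadinle} M.~Sadinle, J.~Lei, and L.~Wasserman. Least ambiguous
set-valued classifiers with bounded error levels. \emph{JASA}, 2019.
\bibitem{stutz} D.~Stutz, K.~Dvijotham, A.~T. Cemgil, and A.~Doucet. Learning
optimal conformal classifiers. \emph{ICLR}, 2022.
\bibitem{tibshirani} R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas. Conformal
prediction through the lens of hypothesis testing: universality, impossibility,
and optimality. arXiv:2608.27310, 2026.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
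University Press, 2018.
\bibitem{zuckerman} D.~Zuckerman. Linear degree extractors and the
inapproximability of max clique and chromatic number. \emph{Theory of
Computing}, 2007.
\end{thebibliography}

\appendix

\section{Details of the optimality result}

\subsection{Properties of the conformal filter}

Throughout the appendices, primes mark the output and error of a competing
method.

\begin{lemma}\label{lem:basic}
Fix a target and a score.
\begin{enumerate}
\item[(a)] The set $A$ is an upper interval of $[0,\infty]$, the conformal
filter has $\Err=\one\{S_{n+1}\in A\}$, and it is valid.
\item[(b)] For i.i.d.\ data with $\E S<\infty$, every valid method satisfies
\[
\E[S_{n+1}\Err']\le\E[S_{n+1}\Err]=\frac1{n+1}\E\max_{a\in Q}\sum_{i=1}^{n+1}S_ia_i .
\]
\item[(c)] For i.i.d.\ data and every function $w\ge0$, every valid method
satisfies
\[
\E\big[w(X_{n+1})\one\{\hat F'\ne\emptyset\}\big]\le
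\E\big[w(X_{n+1})\max_{a\in Q}a_{n+1}\big].
\]
\end{enumerate}
Parts (a) and (b) also hold with jitter, with
$\tilde S_i=e^{-\sigma V_i}S_i$ in place of $S_i$.
\end{lemma}

\begin{proof}
Part (a) follows the argument of \cite{gibbs}. Let $y<y'$, and replace any
infinite coefficients in both programs by the same large number. Adding the two
optimality inequalities gives $(y'-y)(a_{n+1}(y')-a_{n+1}(y))\ge0$, so $A$ is an
upper interval. An error occurs exactly when $A$ contains $0$ or the score of a
false claim, which is to say when $S_{n+1}\in A$. Writing $a=a(S_{n+1})$, we get
$\P(\Err=1\mid Z_1,\dots,Z_{n+1})=a_{n+1}$. The least-norm solution is unique,
so permuting the data permutes $a$. By exchangeability, the left side of
\eqref{eq:valid} equals $\frac1{n+1}\E\sum_i\Phi(X_i)(a_i-\alpha(X_i))$, which
is non-positive because $a\in Q$.

For (b), we may assume that the competitor first shuffles its calibration data.
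Under an exchangeable law, this does not change the joint distribution of its
output and the test point. For fixed $z_1,\dots,z_{n+1}$, let $a_i'$ be its
probability of error on $z_i$ when calibrated on the other $n$ points. Applying
\eqref{eq:valid} to a uniformly random permutation of these points shows that
$a'\in Q$. Hence
\[
\E[S_{n+1}\Err']=\frac1{n+1}\E\sum_iS_ia_i'\le\frac1{n+1}\E\sum_iS_ia_i
=\E[S_{n+1}\Err].
\]

For (c), modify $z_{n+1}$ so that all of its claims are false. This changes
neither $Q$ nor the law of the competitor's output at $x_{n+1}$, and every
non-empty output is now an error. So the probability of a non-empty output is at
most the last coordinate of a point of $Q$.

With jitter, the same arguments apply to the exchangeable pairs $(Z_i,V_i)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:blame} and Theorem~\ref{thm:opt}}

\begin{proof}[Proof of Proposition~\ref{prop:blame}]
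All statements are conditional on $X=x$ and concern outcomes $N$ of positive
probability. We may assume $J\ne\emptyset$. As a function of $h=\log s$, the
objective \eqref{eq:pointwise} is finite and convex. It is at least
$\sum_{j\in J}(q_je^{h_j}/|J|-w_jh_j)$, which tends to infinity with $\|h\|$. So
a minimizer $h^*$ exists.

Claims outside $J$ have score zero or are never false, so
$S^*=\max_{j\in N\cap J}e^{h_j^*}$. When $N\cap J\ne\emptyset$, the
subdifferential of this maximum consists of the vectors $S^*\pi$, where $\pi$ is
a probability vector on the maximizing claims. There are finitely many outcomes
$N$, so the sum rule and the optimality of $h^*$ give \eqref{eq:blame}.

For any other $s\in(0,\infty)^J$, put $\zeta_j=\log(s_j/s_j^*)$. Then
$\max_{j\in N\cap J}s_j\ge\sum_j\pi_js_j=S^*\sum_j\pi_je^{\zeta_j}$. By
\eqref{eq:blame}, the objective at $s$ exceeds its minimum by at least
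\begin{equation}\label{eq:growth}
\sum_{j\in J}w_j\,(e^{\zeta_j}-1-\zeta_j).
\end{equation}
This proves uniqueness. Since the objective is measurable in $x$ and continuous
in $s$, its unique minimizer is measurable in $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Summing \eqref{eq:blame} gives $\E S^*\le1$. Let $w_\infty(x)$ be the sum of
$w_j$ over the claims with $s_j^*(x)=\infty$. The output of any method is
independent of $N_{n+1}$ given $X_{n+1}$. By \eqref{eq:price}, its retention is
therefore at most
\[
\E[S^*_{n+1}\Err']+\E\big[w_\infty(X_{n+1})\one\{\hat F'\ne\emptyset\}\big].
\]
For the conformal filter, $A$ is also independent of $N_{n+1}$ given $X_{n+1}$.
The weights $\pi$ are supported on claims with score $S^*_{n+1}$, so
\[
S^*_{n+1}\sum_{j\in\hat F}\pi_j=S^*_{n+1}\one\{S^*_{n+1}\in A\}=S^*_{n+1}\Err .
\]
The calibration scores are almost surely finite, so
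$a_{n+1}(\infty)=\max_{a\in Q}a_{n+1}$. By \eqref{eq:blame}, the retention of
the conformal filter is exactly
\[
\E[S^*_{n+1}\Err]+\E\big[w_\infty(X_{n+1})\max_{a\in Q}a_{n+1}\big].
\]
Parts (b) and (c) of Lemma~\ref{lem:basic} compare the two expressions term by
term. When $w_\infty=0$, part (b) and linear programming duality give
\eqref{eq:value}.
\end{proof}

\section{Details of convex training}\label{app:convex}

We use the following notation here and in Appendix~\ref{app:boost}. Fix a
target, a valid competitor and a score $s=e^h$ with jitter $\sigma>0$. Let
$\omega$ collect the calibration data, $V_1,\dots,V_n$, $U$ and the competitor's
seed. We drop the subscript $n+1$ from the test point. Given $\omega$, both
\[
c_j(x)=\one\{j\in\hat F'\}\qquad\text{and}\qquad
t(x)=\log\inf A\in[-\infty,\infty]
\]
are fixed functions of the test covariate $x$, with $\inf\emptyset=\infty$. Let
$\ramp(z)=\min\{1,z_+\}$. Averaging over the test jitter $V$, the conformal
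filter keeps claim $j$ with probability
\[
f_j(x)=\ramp\big((h_j(x)-t(x))/\sigma\big).
\]
When $N\ne\emptyset$, write $h_N$, $c_N$ and $f_N$ for the maxima of $h_j$,
$c_j$ and $f_j$ over $j\in N$. Then $c_N\le\Err'$, and
$f_N=\ramp((h_N-t)/\sigma)=\P(\Err=1\mid\omega,Z)$.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $\Delta=\Delta(s)$. Retention lies in $[0,1]$, so we may assume
$\Delta\le1$. Comparing $s$ with $s/e$ gives
$-\Delta\le R(s/e)-R(s)\le1-(1-1/e)\E S$. Hence $\E S\le2/(1-1/e)<3.2$.

Given $\omega$, define
\[
h^+=h+\sigma(c-f),\qquad s^+=e^{h^+}.
\]
We have $s^+\in\mathcal S$ because $|h_j^+-h_j|\le\sigma$. The map
$z\mapsto z-\sigma\,\ramp((z-t)/\sigma)$ is non-decreasing, so it commutes with
the maximum over $N$. Thus, when $N\ne\emptyset$,
\[
\max_{j\in N}h_j^+\le h_N-\sigma f_N+\sigma c_N .
\]
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
\[
-\Delta\le R(s^+)-R(s)\le
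\sigma\,\E\big[S(c_N-f_N)-\ip{u}{c-f}\mid\omega\big]+\sigma^2\E S ,
\]
where terms multiplied by $S$ vanish when $N=\emptyset$. Averaging over $\omega$
gives
\[
\E\ip{u}{c}-\Ret_\sigma(s;\cT)\le
\frac\Delta\sigma+\sigma\E S+\E[S(\Err'-\Err)].
\]
By Lemma~\ref{lem:basic}(b), $\E[\tilde S(\Err'-\Err)]\le0$. Since
$0\le S-\tilde S\le\sigma VS$, the last term is at most $\sigma\E S/2$. The
competitor's retention $\E\ip uc$ therefore exceeds $\Ret_\sigma(s;\cT)$ by at
most $\Delta/\sigma+4.8\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Fix $\theta$, and put $s=s_\theta$, $\xi_\theta=L(s)-L(s^*)$ and
$\zeta_j=\log(s_j/s^*_j)$. Then $|\zeta_j|\le2B$, $|\xi_\theta|\le3B$ and
$\E\xi_\theta=\Delta(s)$. We first bound $\E\xi_\theta^2$. From
\eqref{eq:growth} and $e^z-1-z\ge z^2/(2+|z|)$,
\[
\E\ip u\zeta^2\le\E\sum_ju_j\zeta_j^2\le4B\Delta(s).
\]
On the support of $\pi$ we have $\zeta_j\le\log(S/S^*)$. So, by
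\eqref{eq:blame},
\[
\Delta(s)=\E\big[S-S^*-S^*\ip\pi\zeta\big]
\ge\E\int_{S^*}^{S}\frac{z-S^*}{z}\,dz\ge\frac{\E(S-S^*)^2}{2B}.
\]
Together these give $\E\xi_\theta^2\le12B\,\E\xi_\theta$.

The log-scores lie in a sup-norm ball of radius $B$ in a space of dimension at
most $p$. They therefore have a $1/m$-net of size at most $(1+2Bm)^p$. The loss
is $(B+1)$-Lipschitz in this norm. Apply Bernstein's inequality at each point of
the net and take a union bound. For each $z>0$, with probability at least
$1-e^{-z}$, the sample means $\bar\xi_\theta$ satisfy
\[
|\bar\xi_\theta-\Delta(s_\theta)|\le\tfrac12\Delta(s_\theta)
+CB\,\frac{p\log(Bm)+z}{m}\qquad\text{for all }\theta\in\Theta.
\]
Since $\hat\theta$ minimizes $\bar\xi_\theta$, integrating over $z$ gives
$\E\Delta(s_{\hat\theta})\le C\epsilon_m$. If $\epsilon_m\le1$, the claim
follows from Theorem~\ref{thm:transfer}. Otherwise it is trivial.
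\end{proof}

\section{Details of the boosting algorithm}\label{app:boost}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Here $\pi$ and $\rho$ are as in \eqref{eq:soft}. Note that $M\ge2$,
$\gamma\ge4$ and $S\le S_\gamma\le e^{\epsilon^2}S$.

\emph{Sampling error.} If $h_j\ge\log M$, then $D_j\le0$ for every allowed
direction. Hence $h\le\log M+\eta$ throughout, and
$\|\rho\|_1\le1+S_\gamma\le2M$.

Condition on the current $h$. The classifiers $\one\{h_j(x)\ge t(x)\}$ form a
class of VC dimension at most $r$. From each response, select claim $j$ with
probability $|\rho_j|/(2M)$, and select no claim with the remaining probability.
For any classifier $b$, the quantity $\ip\rho b$ is the conditional mean of
$2M\,\mathrm{sign}(\rho_j)b_j$ at the selected claim, taken to be zero if there
is none. For a Boolean class of VC dimension $v'$, the expected uniform
deviation of means over $m_0$ samples is at most $C\sqrt{v'/m_0}$
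\cite[Theorem~8.3.23]{vershynin}. We apply this to each sign and each of the two
classes. By Jensen's inequality, the expected uniform deviation of the sample
mean of $\ip\rho D$ is at most $CM\sqrt{(v+r)/m_0}$. By the bounded differences
inequality and a union bound, with probability at least $1-\delta$ this
deviation is at most $\epsilon$ in each of the first $T+1$ rounds that are run.
We work on this event.

\emph{Termination.} Let $R_\gamma(h)=\E[S_\gamma-\ip uh]$. Consider a round that
makes an update $D$, and put $\Gamma=\E\ip\rho D$. Then $\Gamma\ge\epsilon$. The
constant direction $-1$ is allowed, with $c=0$ and $t=-\infty$, and has
population value at least $\E S_\gamma-1$. Hence
$\E S_\gamma\le1+2\epsilon+\Gamma\le3\Gamma/\epsilon$.

When $N\neq\emptyset$, the update multiplies $S_\gamma$ by
\[
\Big(\sum_j\pi_je^{\gamma\eta D_j}\Big)^{1/\gamma}
\le\exp\big(\eta\ip\pi D+\gamma\eta^2/2\big)\le1+\eta\ip\pi D+\gamma\eta^2 .
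\]
The first inequality is Hoeffding's lemma. The second uses $e^z\le1+z+z^2$ with
$|z|\le1.05\eta$, and $\gamma\ge4$. So $R_\gamma$ decreases by at least
\[
\eta\Gamma-\gamma\eta^2\,\E S_\gamma\ge\frac{\eta\Gamma}2\ge\frac{\epsilon^4}{12\log k}.
\]
Initially $R_\gamma\le e^{\epsilon^2}$, and always $R_\gamma\ge-\log M-\eta$.
The total decrease is less than $2+\log M$, so there are at most $T$ updates.
When the algorithm stops,
\begin{equation}\label{eq:stationary}
\E\ip\rho D\le3\epsilon\quad\text{for every allowed }D,
\qquad\text{and in particular}\quad\E S_\gamma\le5/2 .
\end{equation}

\emph{Comparison.} Fix a target and an $\cH$-method as in the theorem, and use
the notation of Appendix~\ref{app:convex} with $\sigma=\epsilon$. The polytope
$Q$ depends on the test point only through its cell, so $t$ is constant on
cells. Put
\[
\bar t=\min\{t,\log M-\epsilon\},\qquad
\bar f_j=\ramp\big((h_j-\bar t)/\epsilon\big)\ge f_j .
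\]
Given $\omega$, the vector $c-\bar f$ is the average over $z\in[0,1]$ of the
allowed directions $c-\one\{h\ge\bar t+\epsilon z\}$. By \eqref{eq:stationary},
\[
\E\ip u{c-\bar f}\le3\epsilon+\E\big[S_\gamma(\ip\pi c-\ip\pi{\bar f})\big].
\]
Suppose $N\ne\emptyset$. Then $\ip\pi c\le\Err'$. For $j\in N$ we have
$\gamma(h_N-h_j)\le\log(1/\pi_j)$, and the entropy of $\pi$ is at most $\log k$.
Thus $\sum_j\pi_j(h_N-h_j)\le\epsilon^2$. Since the ramp is $1$-Lipschitz,
$\ip\pi{\bar f}\ge\ip\pi f\ge f_N-\epsilon$. It follows that
\[
\E\ip u{c-\bar f}\le3\epsilon+\epsilon\,\E S_\gamma+\E[S_\gamma(\Err'-\Err)].
\]
We have $0\le S_\gamma-\tilde S\le(\epsilon V+\epsilon^2)S_\gamma$. By
Lemma~\ref{lem:basic}(b), the last term is at most
$(\epsilon/2+\epsilon^2)\E S_\gamma\le\epsilon\,\E S_\gamma$. Therefore
\begin{equation}\label{eq:almost}
\E\ip uc\le\E\ip u{\bar f}+8\epsilon\le
\Ret_\epsilon(\hat s;\cT)+8\epsilon+\P(t\ne\bar t).
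\end{equation}

\emph{Large cutoffs.} Let $y=Me^{-\epsilon}$. If $t\ne\bar t$, then $y\notin A$,
so $a_{n+1}(y)<1$. By complementary slackness, an optimal solution of
\eqref{eq:dual} with test score $y$ has $g_{n+1}\ge y$. Let $n_i$ be the number
of the $n+1$ points that lie in the cell of $X_i$. Every term of \eqref{eq:dual}
is non-negative, and each term from the test cell is at least $\alpha_0y$.
Comparing with $\beta=0$ gives
\[
n_{n+1}\,\alpha_0\,y\le y+\sum_{i=1}^{n}\tilde S_i\le y+\sum_{i=1}^{n+1}\tilde S_i .
\]
Since $\sum_i1/n_i\le r$, Markov's inequality and exchangeability yield
\[
\P(t\ne\bar t)\le\E\,\frac{1+\sum_{i=1}^{n+1}\tilde S_i/y}{\alpha_0\,n_{n+1}}
\le\frac r{\alpha_0}\Big(\frac1{n+1}+\frac{\E S}{y}\Big)
\le\frac r{\alpha_0(n+1)}+\frac52e^{\epsilon}\epsilon .
\]
The last term is at most $5\epsilon$. Substituting into \eqref{eq:almost}
completes the proof.
\end{proof}

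\section{Details of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
Put $q=\alpha/2$. Let $X$ be a random set that contains each claim independently
with probability $k^{-1/2}$. Claims in $X$ are false independently with
probability $q$. Independently of these, the claims outside $X$ are all false
with probability $q$ and all true otherwise. Then $\P(j\in N\mid X)=q$ for every
$j$.

A method of the stated kind has $\hat F$ independent of $Z_{n+1}$. Given
$\hat F$, it errs with probability at least $1-(1-qk^{-1/2})^{|\hat F|}$.
Validity forces $\P(|\hat F|\ge k^{3/4})\le\alpha/(1-e^{-qk^{1/4}})$, so the
retention is at most $\alpha+o(1)$.

Now run the conformal filter with score $2$ outside $X$ and $1$ inside $X$. It
keeps every claim outside $X_{n+1}$ whenever at most $\alpha(n+1)-1$ calibration
scores equal $2$. This event has probability tending to one, so
$\OPT\ge(1-k^{-1/2})(1-o(1))$.
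\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Assouad's method with $k=1$. Let $p'=\lfloor p/2\rfloor$ and
$\kappa=\sqrt{p'/m}/16$, and let $X=(I,b)$ be uniform on
$\{1,\dots,p'\}\times\{\pm1\}$. For $\nu\in\{\pm1\}^{p'}$, let the claim be
false with probability $q(X)=(1-\kappa\nu_Ib)/2$. Then $s^*=1/q\in[1,4]$. This
lies in the model with one-hot features and $\Theta=[0,\log4]^p$, padded with a
zero feature if $p$ is odd.

Let $Y$ indicate that a given rule retains the test claim. Validity gives
$\E_\nu[Yq(X)]\le1/16$, that is,
\[
\E_\nu Y\le1/8+\kappa\,\E_\nu[Y\nu_Ib].
\]
Flipping one coordinate of $\nu$ changes the law of the $2m$ training and
calibration points by at most $2m\cdot3\kappa^2/p'$ in Kullback--Leibler
divergence. By Pinsker's inequality, the total variation distance is at most
$1/8$. Given these points and $I$, the mean of $Yb$ lies in $[-1/2,1/2]$.
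Pairing sign vectors that differ in coordinate $I$ shows that the average of
$\E_\nu[Y\nu_Ib]$ over $\nu$ is at most $1/16$. So some $\nu$ has retention at
most $1/8+\kappa/16$.

For every $\nu$, the number of the $m+1$ scores $S_i^*$ that equal
$2/(1-\kappa)$ is binomial with mean at least $(m+1)/8$. By Chernoff's bound, it
is at least $(m+1)/16$ with probability at least $1-e^{-m/64}$. Then
\eqref{eq:value} gives $\OPT\ge(1+\kappa)(1-e^{-m/64})/8$. The gap is at least
$\kappa/16-e^{-m/64}/4$, which exceeds $\kappa/32$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tolerance}]
(a) Split the claims into blocks $G_1,\dots,G_K$ with $|G_l|=(\lambda+1)2^l$.
For $l\le K+1$, put $q_l=k^{-\lambda-1}(2k)^{l-K-1}$. Independently across
blocks, all of $G_l$ is false with probability $q_l$, and otherwise a uniformly
random $\lambda$-subset of $G_l$ is false. Let $\alpha_l=2q_l$. The set $G_l$
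errs with probability $q_l$, so $\Best(\alpha_l)\ge|G_l|$.

Consider a set $F$ with $|F|>\lambda$. If it meets two blocks, it contains
$\lambda+1$ claims of which at most $\lambda$ lie in any one block. These are
all false with probability at least $k^{-\lambda-1}\ge q_{l+1}$. If instead
$F\subseteq G_i$ with $i>l$, it errs with probability $q_i\ge q_{l+1}$. Since
$q_{l+1}=k\alpha_l$, a rule at level $\alpha_l$ outputs sets of these two kinds
with probability at most $1/k$. They contribute at most $1$ to $\E|F|$.

Let $I$ be the index of the block that contains the first top-scoring claim.
Every non-empty upper level set meets $G_I$. So any other output has size at
most $\lambda$, or lies in $G_I$ with $I\le l$. Hence
\[
\frac{\Best_s(\alpha_l)}{\Best(\alpha_l)}\le
\frac{1+\lambda+\sum_{i\le l}\P(I=i)|G_i|}{|G_l|}
=2^{-l}+\sum_{i\le l}\P(I=i)\,2^{i-l}.
\]
The right side sums to at most $3$ over $l=1,\dots,K$, which proves (a).

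(b) For $0\le l\le\lfloor\log_2k\rfloor$, let $F_l$ minimize the error
probability among sets of size at least $2^l$. Draw $l$ uniformly and let $s$ be
the indicator of $F_l$. At level $\alpha$, independently draw a set $F$ from an
optimal rule. Output $F_l$ if $2^l\le|F|<2^{l+1}$, and output $\emptyset$
otherwise. The error probability is at most $\alpha$, and the expected size is at
least $\E|F|/(2+2\log_2k)$.

(c) Take a graph on $k\ge\lambda+1$ vertices with $m\ge1$ edges. Let $N$ be the
union of a uniformly random edge and an independent, uniformly random set of
$\lambda-1$ vertices. This law has polynomially many outcomes. An independent
set never errs. A set that has more than $\lambda$ vertices and contains an edge
errs with probability at least $1/(mk^{\lambda-1})$. At level
$\alpha=1/(mk^\lambda)$, such sets are output with probability at most $1/k$. If
$\iota$ is the independence number of the graph, it follows that
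$\iota\le\Best(\alpha)\le\iota+\lambda+1$. For every $\epsilon>0$, approximating
$\iota$ within a factor $k^{1-\epsilon}$ is NP-hard \cite{zuckerman}. Since
$\lambda$ is fixed, (c) follows.
\end{proof}

\end{document}
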